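\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Beyond Cyclic Communication: Girth and Sum-Rate in the $K$-User Y-Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $K$ users which send private messages to each other via a relay is considered. In this Y-channel, cyclic communication over a cycle of $\ell$ messages delivers $\ell/(\ell-1)$ bits per relay bit. We ask what an arbitrary code can deliver if the messages, with their directions ignored, form no cycle shorter than $\ell$. The supremum over all $K$ and all such traffic turns out to be $2$ for $\ell=2$, $3/2$ for $\ell=3$, and $4/3$ for every $\ell\geq4$. If the traffic runs between two groups and no two users send to each other, the total rates in the two directions trade off along an ellipse. These results are exact for the symmetric deterministic channel, and hold within a constant gap for the symmetric Gaussian channel with non-adaptive users. For a fixed Gaussian network, the upper bounds also hold in degrees of freedom with arbitrary gains and adaptive users. The main tool is an entropy inequality for triangle-free graphs which contains Mantel's theorem.
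\end{abstract}

\section{Introduction}
A relay between two users can serve both with one transmission by forwarding the sum of their messages. The Y-channel \cite{LLC} extends this setup to several users, each of which may have a private message for each other user. For three single-antenna users, Chaaban and Sezgin obtained the capacity region of the deterministic model \cite{CS11}, and that of the Gaussian model within a constant gap \cite{CS12,CS13}. Besides the bi-directional strategy, which carries two bits on one relay level, their scheme needs a cyclic strategy, which carries three bits on two levels.

With $K$ users, a cycle of $\ell$ messages can be carried on $\ell-1$ levels \cite{CS15}. The downlink alone is an index coding problem \cite{NTZ}, for which these cyclic codes are optimal with up to four users \cite{YN}. For general $K$, the sum degrees of freedom (DoF) are $2$ \cite{CSA}, and there is a genie-aided bound for each ordering of the users \cite{CS15}. These bounds say little once bi-directional traffic is absent, since they still allow a sum-DoF arbitrarily close to $2$ (Remark \ref{Rem:Perm}).

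This raises a question. Are the efficiencies $2,\frac32,\frac43,\frac54,\dots$ limits of the channel, or only of the cyclic strategy? In particular, could a mode involving many users recover the two-way gain although no two users send to each other? The answer cannot be read off from cycle lengths. In the related multiple-unicast problem, coding has recently been shown to beat the bounds that path lengths impose on routing \cite{ZLL,Cao}.

In this paper, we answer the question in terms of the girth of the traffic, i.e., the length of its shortest cycle when directions are ignored. For girth at least $3$, no code beats the efficiency $3/2$ of the cyclic strategy of \cite{CS12}. For girth at least $4$, no code beats $4/3$. Here the sequence stops, as $4/3$ can be approached at every girth in large symmetric networks. For one-way traffic between two groups we find the whole trade-off between the two directions. Its boundary is an arc of an ellipse, which cyclic communication reaches at only three points. The characterizations are exact in the symmetric deterministic model, and within a constant gap in the symmetric Gaussian model with non-adaptive users.

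The main contribution is the converse, which holds for all rate tuples and for non-linear codes. The matching scheme uses Tanner codes with Reed--Solomon local codes. Such codes can have a rate far above the count of their constraints \cite{KT}, even at large girth \cite{Cao}, and we use a variant of the construction of Cao \cite{Cao}.

Section \ref{Sec:Model} gives the model, and Section \ref{Sec:Toy} a toy example. The upper bounds are derived in Section \ref{Sec:Upper} and the scheme in Section \ref{Sec:Scheme}. Section \ref{Sec:Conc} concludes.

\section{System Model}
\label{Sec:Model}
There are $K$ users and a relay, all full-duplex. A \emph{pattern} is a set $\cE$ of ordered pairs of distinct users. For $e=(u,v)\in\cE$, user $u$ has a message $M_e=M_{uv}$ of rate $R_e=R_{uv}$ for user $v$. All other rates are zero. The messages are independent and uniform, and $M$ denotes their collection. Each user decodes from its received sequence and its own messages. A rate tuple is achievable if the error probability vanishes as the block length $n$ grows. Logarithms are binary, and $C(x)=\frac12\log(1+x)$.

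In the Gaussian Y-channel (GYC), the relay and user $v$ receive at time $i$
\begin{align*}
y_{ri}=\sum_{v=1}^K h_vx_{vi}+z_{ri},\qquad y_{vi}=h_vx_{ri}+z_{vi}.
\end{align*}
The noises are independent standard Gaussian, every node has power constraint $P$, and $h_1^2\geq\dots\geq h_K^2>0$. The relay input depends on its past received symbols. The input of a user depends on its messages and on its past received symbols. If it depends on the messages only, the GYC is called \emph{restricted}. The GYC is \emph{symmetric} if all $h_v=1$.

In the linear-shift deterministic Y-channel (DYC) \cite{CS11}, the relay has $q$ binary levels and each user is connected to some of them. It is symmetric if every user is connected to all levels. The relay then receives the modulo-2 sum of the users' $q$-bit inputs, and all users receive the $q$-bit input of the relay. Users may adapt in the DYC.

We regard a pattern as an undirected graph with one edge per message. Its \emph{girth} is the length of a shortest cycle, where two opposite messages form a cycle of length 2. A pattern of girth at least 3 is called \emph{one-way}. A pattern is \emph{two-group} if the users are split into groups $\cA$ and $\cB$ and every message goes from one group to the other. A one-way two-group pattern has girth at least 4. We write $R_A$ and $R_B$ for the total rates sent by $\cA$ and by $\cB$, and
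\begin{align*}
R_\Sigma=\sum_{e\in\cE}R_e,\qquad R_b=\sum_{u<v}\min\{R_{uv},R_{vu}\}.
\end{align*}
Finally, let $\eta_2=2$, $\eta_3=3/2$, $\eta_\ell=4/3$ for $\ell\geq4$, and
\begin{align*}
\cO(c)=\{(a,b)\in\mathbb{R}_+^2:\ a^2+ab+b^2\leq c\,(a+b)\}.
\end{align*}

\section{A Non-Cyclic Strategy for the DYC}
\label{Sec:Toy}
\subsection{DYC: A Toy Example}
Consider a symmetric DYC with $\cA=\{1,2,3\}$ and $\cB=\{1',2',3'\}$. User $i$ has a bit $a_i$ for user $i'$, and user $j'$ has a bit $b_{ji}$ for each user $i\neq j$. This is a one-way pattern with nine bits. Every directed cycle contains at least two of the three bits $a_i$ and saves one level. Hence the cyclic and uni-directional strategies need at least $7.5$ levels, even with time sharing.

Seven levels suffice. Let the relay collect and forward the six sums $a_i\oplus b_{ji}$ and the sum $a_1\oplus a_2\oplus a_3$. User $i$ removes $a_i$ and obtains its two desired bits. User $j'$ uses its own bits to obtain $a_i$ for both $i\neq j$, and then reads $a_j$ from the last sum. As an index code, this is an interlinked-cycle code \cite{TOJ}. Notice that $(R_A,R_B)=(3,6)$ lies on the boundary of $\cO(7)$.

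\subsection{Admissible codes}
The example has the following general form. Call a linear code $\mathcal{C}\subseteq\F^{\cE}$ over a finite field \emph{admissible} if every codeword which vanishes on the edges sent by a user also vanishes on the edges desired by that user. Let each message be one symbol of $\F$. Two message vectors with the same syndrome differ by a codeword. Thus the syndrome and the messages of a user determine the desired messages of that user, and the relay needs to forward only $|\cE|-\dim\mathcal{C}$ symbols.

The bi-directional and cyclic strategies correspond to the repetition code on a directed cycle. The toy example uses a code of length 9 and dimension 2. Next, we bound the savings of all strategies, linear or not.

\section{Upper Bounds}
\label{Sec:Upper}
The relay saves whatever uncertainty about $M$ is left after the downlink has been observed. Given this observation, the messages are no longer independent. Therefore, in the first three subsections, $M=(M_e)_{e\in\cE}$ has an \emph{arbitrary} joint distribution on a finite set.

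Let $S_v=(M_e)_{e\ni v}$ collect the messages sent or desired by $v$, and let $O_v$ collect those sent by $v$. Define
\begin{align*}
\gamma_v=H(S_v|O_v),\quad \gamma=\sum_v\gamma_v,\quad H_\Sigma=\sum_eH(M_e).
\end{align*}
For every random variable $W$,
\begin{align}
\label{Eq:Local}
H(S_v|W)\leq\gamma_v+\sum_{e\text{ sent by }v}H(M_e|W).
\end{align}
Every message has one sender, so summing over $v$ gives
\begin{align}
\label{Eq:Global}
\sum_vH(S_v|W)\leq\gamma+\sum_eH(M_e|W).
\end{align}

\subsection{Arbitrary patterns}
We start with a random ordering argument, of the kind used for locally recoverable codes in \cite{TBF}. The step \eqref{Eq:Second} below is related to the transcript inequality of \cite{LLL}. Absent messages are treated as constants.

\begin{lemma}
\label{Lem:Third}
Let $H_b=\sum_{u<v}\min\{H(M_{uv}),H(M_{vu})\}$. Then
\begin{align*}
3H(M)\leq H_\Sigma+H_b+3\gamma.
\end{align*}
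\end{lemma}
\begin{proof}
Fix an ordering $\prec$ of the users and let $T_v=(S_u)_{u\prec v}$. For a message $e$ in either direction between users $u\prec v$, put $c_e=H(M_e|T_u)$. A message sent by $v$ to an earlier user is contained in $T_v$. Hence \eqref{Eq:Local} gives
\begin{align*}
H(M)=\sum_vH(S_v|T_v)\leq\gamma+\sum_{e=(u,v):\,u\prec v}c_e.
\end{align*}
Exchanging the positions of the two ends of $e$ does not change $c_e$. Averaging over a uniformly random ordering thus yields
\begin{align}
\label{Eq:First}
2H(M)\leq2\gamma+\mathbb{E}\sum_ec_e.
\end{align}
On the other hand, for every ordering,
\begin{align}
\sum_vH(S_v)-H(M)&=\sum_vI(S_v;T_v)=\sum_{u\prec v}I(S_v;S_u|T_u)\nonumber\\
&\geq\sum_{u\prec v}H(M_{uv},M_{vu}|T_u)\nonumber\\
\label{Eq:Second}
&\geq\sum_ec_e-H_b.
\end{align}
The last step bounds each joint entropy from below by $\max\{c_{uv},c_{vu}\}=c_{uv}+c_{vu}-\min\{c_{uv},c_{vu}\}$. By \eqref{Eq:Global}, the left side is at most $H_\Sigma+\gamma-H(M)$. Combining with \eqref{Eq:First} completes the proof.
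\end{proof}

\subsection{An entropy inequality for triangle-free patterns}
To exploit the absence of triangles, we reveal $M$ in pieces which are adapted to its distribution. A \emph{schedule} consists of times $0\leq s_1\leq\dots\leq s_J\leq1$ and finite random variables $W_1,\dots,W_J$ which are jointly distributed with $M$ and together determine $M$. With $W_{<j}$ denoting the variables before $W_j$, let
\begin{align*}
f_{vj}=I(S_v;W_j|W_{<j}),\qquad g_{ej}=I(M_e;W_j|W_{<j}).
\end{align*}
A schedule is required to satisfy
\begin{align}
\label{Eq:Sched}
f_{vj}\geq s_j\sum_{e\ni v}g_{ej}\qquad\text{for all }v,j.
\end{align}
With $f_j=\sum_vf_{vj}$ and $g_j=\sum_eg_{ej}$, its \emph{value} is
\begin{align}
\label{Eq:Value}
\sum_j\left(s_jf_j-s_j^2g_j\right).
\end{align}
Let $\Psi(\mu)$ be the supremum of the values when $M$ has distribution $\mu$. Revealing $M$ at time $0$ is a schedule of value $0$. Therefore $0\leq\Psi(\mu)\leq\sum_vH(S_v)$.

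\begin{lemma}
\label{Lem:Mantel}
If the pattern has girth at least 4, then $H(M)\leq\Psi(\mu)$ for every distribution $\mu$.
\end{lemma}

The proof borrows three ideas. It removes first the part with the smallest ratio, as in the principal partition of a polymatroid \cite{Fuj}. It uses a conditionally independent copy, as in \cite{ZY}. It also splits the graph into a neighborhood and its complement, as in Erd\H{o}s' proof of Tur\'an's theorem \cite{Erd}.

\begin{proof}
\emph{1) Combining schedules:} Let $U$ be a finite random variable, jointly distributed with $M$. Suppose that it takes the value $u$ with probability $\lambda_u>0$, and let $\mu_u$ be the distribution of $M$ given $U=u$. Choose a schedule for each $\mu_u$. By inserting constant variables, we may assume that all of them use the same times $s_1,\dots,s_J$. Given $U=u$, generate $W_1,\dots,W_J$ according to the schedule for $\mu_u$, and put $W_0=U$ in front, at time $s_0=0$.

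For $j\geq1$, the resulting $f_{vj}$ and $g_{ej}$ are the $\lambda$-averages of those of the chosen schedules. So we obtain a schedule for $\mu$ whose value is the average of the chosen values. In particular, $\Psi$ is concave.

\emph{2) The smallest ratio:} Assume that $\mu$ is not a point mass, and define
\begin{align}
\label{Eq:Tau}
\tau=\inf_{v,W}\frac{I(S_v;W)}{\sum_{e\ni v}I(M_e;W)},
\end{align}
over all users $v$ and finite $W$ with positive denominator. Since $I(S_v;W)\geq I(M_e;W)$ for $e\ni v$, we have $\tau\geq1/K>0$. Taking for $W$ a non-constant $M_e$, with $v\in e$, shows that $\tau\leq1$.

\emph{3) Postponing the early pieces:} In the schedule of step 1, let $i\geq0$ be the last index with $s_i\leq\tau$. Replace $W_0,\dots,W_i$ by the single variable $(W_0,\dots,W_i)$, revealed at time $\tau$. This variable comes first, so it satisfies \eqref{Eq:Sched} by \eqref{Eq:Tau}. The later terms do not change. We thus have a new schedule for $\mu$, and by the chain rule the value changes by
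\begin{align*}
\Delta=\sum_{j=0}^i(\tau-s_j)\left[f_j-(\tau+s_j)g_j\right].
\end{align*}
Let $\cN$ be any set of users with no edge inside it. We claim that
\begin{align}
\label{Eq:Gain}
\Delta\geq\tau\sum_{v\in\cN}I(S_v;U).
\end{align}
By \eqref{Eq:Tau} with $W=(W_0,\dots,W_l)$, all partial sums $\sum_{j=0}^l(f_{vj}-\tau\sum_{e\ni v}g_{ej})$ are non-negative. The weights $\tau-s_j$, $j\leq i$, are non-negative and non-increasing. Summation by parts gives
\begin{align}
\label{Eq:Out}
\sum_{j=0}^i(\tau-s_j)f_{vj}\geq\sum_{j=0}^i(\tau-s_j)\,\tau\sum_{e\ni v}g_{ej}.
\end{align}
Alternatively, $s_0=0$, $f_{v0}=I(S_v;U)$ and \eqref{Eq:Sched} give
\begin{align}
\label{Eq:In}
\sum_{j=0}^i(\tau-s_j)f_{vj}\geq\tau I(S_v;U)+\sum_{j=0}^i(\tau-s_j)s_j\sum_{e\ni v}g_{ej}.
\end{align}
Add \eqref{Eq:Out} for $v\notin\cN$ and \eqref{Eq:In} for $v\in\cN$. Every edge has at most one end in $\cN$. Hence $(\tau-s_j)g_{ej}$ appears with the coefficient $2\tau$ or $\tau+s_j$, and both are at least $\tau+s_j$. This proves \eqref{Eq:Gain}. Since the schedules for the $\mu_u$ were arbitrary,
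\begin{align}
\label{Eq:Step}
\Psi(\mu)-\sum_u\lambda_u\Psi(\mu_u)\geq\tau\sum_{v\in\cN}I(S_v;U).
\end{align}

\emph{4) Choosing $U$ and $\cN$:} Fix $\epsilon>0$. Choose a user $w$ and a variable $U$ whose ratio in \eqref{Eq:Tau} is less than $(1+\epsilon)\tau$. The ratio depends only on the distribution of $(S_w,U)$. So we may take $U$ independent of $M$ given $S_w$, in which case $I(M;U)=I(S_w;U)$.

Let $\cN$ be the set of neighbors of $w$. As the girth is at least 4, there is no edge inside $\cN$, and distinct edges at $w$ end in distinct users of $\cN$. Therefore
\begin{align*}
I(M;U)&<(1+\epsilon)\tau\sum_{e\ni w}I(M_e;U)\\
&\leq(1+\epsilon)\tau\sum_{v\in\cN}I(S_v;U).
\end{align*}
Let $\phi(\mu)=H(\mu)-(1+\epsilon)\Psi(\mu)$. Using \eqref{Eq:Step} and $I(M;U)=H(\mu)-\sum_u\lambda_uH(\mu_u)$, we get $\phi(\mu)<\sum_u\lambda_u\phi(\mu_u)$. Thus only a point mass can maximize $\phi$.

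\emph{5) The maximum exists:} Let $\mu^{(k)}\to\mu$ in the probability simplex, and let $\kappa_k$ be the minimum of $\mu^{(k)}(m)/\mu(m)$ over the support of $\mu$. Then $\kappa_k\leq1$, $\kappa_k\to1$, and $\mu^{(k)}$ is a mixture in which $\mu$ has weight $\kappa_k$. Since $\Psi$ is concave and non-negative, $\Psi(\mu^{(k)})\geq\kappa_k\Psi(\mu)$. So $\phi$ is upper semicontinuous and attains its maximum. By step 4, it does so at a point mass, where $\phi=0$. Hence $H\leq(1+\epsilon)\Psi$ everywhere, and we let $\epsilon\to0$.
\end{proof}

\begin{remark}
Writing \eqref{Eq:Value} as $\int_0^1\sum_{j:s_j>s}(f_j-2sg_j)\,ds$ shows that any finite random variables on the edges of a simple triangle-free graph satisfy
\begin{align*}
H(M)\leq\int_0^1\sup_W\Big[\sum_vH(S_v|W)-2s\sum_eH(M_e|W)\Big]ds.
\end{align*}
If all edges carry the same uniform bit, the integrand is at most $\max\{0,K-2s|\cE|\}$. This gives $|\cE|\leq K^2/4$, which is Mantel's theorem. A different entropic approach to that theorem, based on sampling a random edge, is given in \cite{CY}.
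\end{remark}

\subsection{Evaluating the inequality}
For a two-group pattern, let $H_A$ and $H_B$ be the sums of $H(M_e)$ over the messages sent by $\cA$ and by $\cB$.

\begin{lemma}
\label{Lem:Quarter}
If the pattern has girth at least 4, then $H(M)\leq H_\Sigma/4+\gamma$. If it is also two-group, then for all $t\in[0,1]$,
\begin{align*}
H(M)\leq(1-t)^2H_A+t^2H_B+2\gamma.
\end{align*}
\end{lemma}
\begin{proof}
By Lemma \ref{Lem:Mantel}, it is enough to bound the value of a schedule. Its variables determine $M$, so by \eqref{Eq:Global},
\begin{align*}
\sum_{j\geq i}(f_j-g_j)=\sum_vH(S_v|W_{<i})-\sum_eH(M_e|W_{<i})\leq\gamma
\end{align*}
for every $i$. Multiplying by $s_i-s_{i-1}$, where $s_0=0$, and summing over $i$ gives $\sum_js_j(f_j-g_j)\leq\gamma$. So the value is at most
\begin{align}
\label{Eq:Parabola}
\gamma+\sum_js_j(1-s_j)g_j.
\end{align}
The first claim follows from $s(1-s)\leq1/4$ and $\sum_jg_j=H_\Sigma$.

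In a two-group pattern, every edge has exactly one end in $\cA$. By \eqref{Eq:Sched} and \eqref{Eq:Local},
\begin{align*}
\sum_js_jg_j\leq\sum_{v\in\cA}H(S_v)\leq H_A+\gamma.
\end{align*}
Let $t\leq1/2$. Since $s(1-s)\leq t^2+(1-2t)s$, the expression \eqref{Eq:Parabola} is at most $t^2(H_A+H_B)+(1-2t)H_A+2\gamma$, as claimed. For $t\geq1/2$, exchange the groups.
\end{proof}

\subsection{Application to the Y-channel}
Now let $M$ be the independent messages of a code with vanishing error probability. Define
\begin{align*}
\bar C=\begin{cases}
q&\text{in the DYC,}\\
C(h_1^2P)&\text{in the restricted GYC,}\\
C\left(P\sum_vh_v^2\right)&\text{in the general GYC.}
\end{cases}
\end{align*}
In each case there is an observation $Y$ with
\begin{align}
\label{Eq:Fano}
I(M;Y)\leq n\bar C,\qquad \sum_vH(S_v|O_v,Y)=o(n).
\end{align}
In the DYC, let $Y$ be the sequence sent by the relay. In the general GYC, let $Y=(Y_1^n,\dots,Y_K^n)$. The users' noises at time $i$ are independent of $M$, of the past, and of the relay input at time $i$. So the chain rule and the Gaussian maximum-entropy bound give the first part of \eqref{Eq:Fano}. In both cases, the second part is Fano's inequality.

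In the restricted GYC, let $Y=Y_1^n$. The whole relay sequence is now independent of the users' noises. Thus $(M,Y_v^n)$ has the same distribution as $(M,\frac{h_v}{h_1}Y_1^n+\tilde Z^n)$, with independent Gaussian noise $\tilde Z^n$ of variance $1-h_v^2/h_1^2$. Then \eqref{Eq:Fano} follows from data processing and Fano's inequality.

By \eqref{Eq:Fano}, $nR_\Sigma\leq n\bar C+H(M|Y)$. Apply Lemmas \ref{Lem:Third} and \ref{Lem:Quarter} to the distribution of $M$ given $Y=y$, use $H(M_e|Y=y)\leq nR_e$, and average over $y$. The average of $\gamma$ is $o(n)$. Under the respective assumptions, $R_\Sigma-\bar C$ is therefore at most
\begin{align*}
\frac{R_\Sigma+R_b}{3},\qquad\frac{R_\Sigma}{4},\qquad(1-t)^2R_A+t^2R_B.
\end{align*}
For $t=R_A/R_\Sigma$, the last expression equals $R_AR_B/R_\Sigma$. Moreover, $R_b\leq R_\Sigma/2$ always, and $R_b=0$ for one-way patterns. This proves the following outer bound.

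\begin{theorem}
\label{Thm:Upper}
For any $K$ and any channel gains, every achievable rate tuple of the DYC or the GYC satisfies $2R_\Sigma-R_b\leq3\bar C$. If the pattern has girth at least $\ell\geq2$, then
\begin{align*}
R_\Sigma\leq\eta_\ell\,\bar C.
\end{align*}
If the pattern is one-way and two-group, then $(R_A,R_B)\in\cO(\bar C)$.
\end{theorem}

Only the downlink was used. The theorem therefore also applies to the index coding problem of \cite{NTZ,YN}, in which each message is known to one user and desired by one user, with $\bar C$ the broadcast rate.

\begin{remark}
\label{Rem:Perm}
For a relay with $N$ antennas and users with at least $N$ antennas, \cite[Thm.~1]{CS15} states that the DoF region is given by $\sum_{u\prec v}d_{uv}\leq N$ for all orderings $\prec$. The achievability part of this statement fails for large $K$. In that complex-valued model, \eqref{Eq:Fano} holds with $\bar C=N\log P+O(1)$, so a one-way pattern has sum-DoF at most $3N/2$. However, there are tournaments on $K$ vertices in which every ordering agrees with at most a fraction $\frac12+o(1)$ of the arcs \cite{EM}. Equal DoF on these arcs, with sum $(2-o(1))N$, satisfy all the ordering constraints. The three-user results \cite{CS11,CS12,CS13} are not affected.
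\end{remark}

\section{An Achievable Scheme}
\label{Sec:Scheme}
In this section the channels are symmetric. We first construct admissible codes, and then describe how the syndrome is computed and forwarded.

\subsection{Codes}
\subsubsection{Product codes}
\label{Sec:Product}
Let $D=\alpha+\beta$ with integers $\alpha,\beta\geq1$. Index $\cA$ by $y$ and $\cB$ by $x$, where $x,y\in\{0,\dots,D-1\}$. User $y$ sends to user $x$ if $(x+y)\bmod D<\alpha$, and $x$ sends to $y$ otherwise. This pattern is one-way. Each user of $\cA$ sends $\alpha$ messages, and each user of $\cB$ sends $\beta$.

Identify the indices with distinct elements of any finite field of size at least $D$. On the edges $(x,y)$, evaluate all polynomials of degree less than $\alpha$ in $x$ and less than $\beta$ in $y$. A non-zero polynomial in one variable has no more roots than its degree, so this code is admissible. It has length $D^2$ and dimension $\alpha\beta$.

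\subsubsection{Codes of large girth}
Nearly the same rate is possible without short cycles. Cao \cite[Thm.~5.1]{Cao} obtains rate at least $31/128-o(1)$ over $\F_{4096}$, with local rate $1/2$ and unbounded girth, by means of the Riemann--Roch theorem. We take from there the use of two unipotent subgroups and of a Frobenius twist on one side. We need all local rates and all characteristics, but our field may grow with the girth. For this purpose, counting monomials is enough.

\begin{lemma}
\label{Lem:Code}
Let $\ell\geq4$ and $r=2(\ell-1)$. Let $Q$ be a prime power and $D=Q^2=\alpha+\beta$, with integers $\alpha,\beta>rQ$. There is a two-group pattern of girth at least $\ell$, with $\alpha D^{r+1}$ messages sent by $\cA$ and $\beta D^{r+1}$ by $\cB$, which has an admissible code over $\F_D$ of dimension $(\alpha-rQ)(\beta-rQ)D^r$.
\end{lemma}
\begin{proof}
\emph{The pattern:} Take the $\F_D$-algebra in non-commuting letters $\sigma,\rho$, in which $\sigma^2$, $\rho^2$ and all words of length at least $\ell$ are zero. A basis consists of $1$ and the $r$ alternating words of lengths $1,\dots,\ell-1$. The elements with constant coefficient $1$ form a group $\Gamma$ of order $D^r$. We call the other $r$ coefficients the coordinates. Let $\bar x=x^Q$. Applied to the coefficients, this map is a ring automorphism of order two.

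The users of $\cA$ are the pairs $(y,\xi)\in\F_D\times\Gamma$, and those of $\cB$ are the pairs $(x,\zeta)\in\F_D\times\Gamma$. Each triple $(x,y,g)\in\F_D^2\times\Gamma$ is an edge, which joins $(y,\xi)$ and $(x,\zeta)$ for
\begin{align*}
\xi=(1+x\sigma)g,\qquad\zeta=(1+\bar y\rho)g.
\end{align*}
The $D$ edges at a user of $\cA$ are indexed by $x$, and those at a user of $\cB$ by $y$. Fix a set of $\alpha$ elements of $\F_D$. Direct an edge from $\cA$ to $\cB$ if $x+y$ lies in this set, and from $\cB$ to $\cA$ otherwise. Then each user of $\cA$ sends $\alpha$ messages and each user of $\cB$ sends $\beta$.

\emph{The girth:} Passing from an edge to another edge at the same user multiplies $g$ on the left by $1+c\sigma$ (in $\cA$) or by $1+c\rho$ (in $\cB$), with $c\neq0$. A cycle of length $k<\ell$ would give an alternating product of $k$ such factors equal to $1$. But this product contains a word of length $k$ whose coefficient is the product of the non-zero constants. So no such cycle exists.

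\emph{A basis:} Regard the coordinates $\zeta_1,\dots,\zeta_r$ of $\zeta$ and $\bar\xi_1,\dots,\bar\xi_r$ of $\bar\xi$ as functions of the edge. On every edge,
\begin{align}
\label{Eq:Rel}
\zeta=(1+\bar y\rho)(1-x\sigma)\xi,\quad\bar\xi=(1+\bar x\sigma)(1-y\rho)\bar\zeta.
\end{align}
We claim that the monomials
\begin{align}
\label{Eq:Mon}
x^ay^b\prod_{k=1}^r\zeta_k^{i_k}\bar\xi_k^{j_k},\qquad0\leq a,b<D,\quad0\leq i_k,j_k<Q,
\end{align}
form a basis of $\F_D^{\cE}$. Every function of the edge is a polynomial in $x,y,\zeta_1,\dots,\zeta_r$, because these determine the edge. By the conjugates of \eqref{Eq:Rel}, $\zeta_k^Q=\bar\zeta_k$ is affine in $\bar\xi_1,\dots,\bar\xi_r$, and $\bar\xi_k^Q=\xi_k$ is affine in $\zeta_1,\dots,\zeta_r$, with coefficients which are polynomials in $x,y$. Substituting one of these expressions into a monomial lowers its total degree in the $2r$ coordinates. Repeating this, and using $x^D=x$ and $y^D=y$, shows that the monomials \eqref{Eq:Mon} span. Their number is $D^2Q^{2r}=|\cE|$, which proves the claim.

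\emph{The code:} Let $\mathcal{C}$ be spanned by the monomials \eqref{Eq:Mon} with $a<\alpha-rQ$ and $b<\beta-rQ$. It has the stated dimension. At a user of $\cA$, both $y$ and $\bar\xi$ are constant, and each $\zeta_k$ is affine in $x$ by \eqref{Eq:Rel}. A codeword thus restricts to a polynomial in $x$ of degree less than $\alpha$. If it vanishes on the $\alpha$ edges sent by this user, it vanishes on all $D$ edges. At a user of $\cB$, both $x$ and $\zeta$ are constant, each $\bar\xi_k$ is affine in $y$, and the same argument applies with $\beta$.
\end{proof}

\subsection{Uplink}
Let $\mathcal{C}$ be admissible, with a full-rank parity-check matrix $\mathbf{H}$. User $v$ forms $\mathbf{H}_v\mathbf{m}_v$, where $\mathbf{m}_v$ contains one symbol of each of its messages and $\mathbf{H}_v$ consists of the corresponding columns. The syndrome is the sum of these vectors. In the DYC, we take a field of characteristic 2. The channel itself then computes the sum, at a rate of $R_0=q$ bits per channel use.

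In the GYC, we take a field of large characteristic $p$ and use a simple form of compute-and-forward \cite{NG}. Each user expands a long block of its vectors over $\F_p$, and all users encode with the same linear code. A code symbol $c_v\in\{0,\dots,p-1\}$ is sent as $\sqrt P(2c_v/p-1)$, which satisfies the power constraint. The relay adds $K\sqrt P$ and reduces modulo $2\sqrt P$, obtaining
\begin{align*}
\Big(\frac{2\sqrt P}{p}\,c+z_r\Big)\bmod2\sqrt P,\qquad c=\sum_vc_v\bmod p.
\end{align*}
This channel from $c$ to the relay does not depend on $K$, and it is invariant under shifts of $\F_p$. Hence linear codes achieve its mutual information under uniform inputs \cite[Sec.~6.2]{Gal}. As $p\to\infty$, the output density converges uniformly to $1/(2\sqrt P)$, while the reduced noise has differential entropy at most $\frac12\log(2\pi e)$. So every rate below
\begin{align}
\label{Eq:R0}
R_0=\max\Big\{0,\frac12\log\frac{2P}{\pi e}\Big\}\geq C(P)-1.2
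\end{align}
is achievable for the sum, for all sufficiently large $p$ and every $K$. The inequality holds because $C(\pi e/2)<1.2$.

\subsection{Downlink}
The relay broadcasts the syndromes in the following block. It sends them uncoded in the DYC, and with the uplink code and mapping in the GYC. Each user recovers the syndromes and, by admissibility, its desired messages. Over many blocks, the rate of each message approaches $R_0/(|\cE|-\dim\mathcal{C})$.

The repetition codes on the directed cycles of lengths 2, 3 and 4 give the sum-rates $2R_0$, $3R_0/2$ and $4R_0/3$. Now fix $\ell\geq4$ and $\theta\in(0,1)$. In Lemma \ref{Lem:Code}, let $\alpha/D\to\theta$ as $Q\to\infty$, through powers of 2 for the DYC and through primes for the GYC. Then $\dim\mathcal{C}/|\cE|\to\theta(1-\theta)$, and
\begin{align}
\label{Eq:Arc}
(R_A,R_B)\to\frac{R_0}{1-\theta(1-\theta)}\,(\theta,1-\theta).
\end{align}
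As $\theta$ varies, this point traces the curved boundary of $\cO(R_0)$. At $\theta=1/2$, the sum-rate is $4R_0/3$. Together with Theorem \ref{Thm:Upper}, we obtain the following characterization.

\begin{theorem}
\label{Thm:Main}
For $\ell\geq2$, let $\Sigma_\ell$ be the supremum of the achievable sum-rates over all $K$ and all patterns of girth at least $\ell$. For $\ell\geq4$, let $\mathcal{R}_\ell$ be the closure of the set of achievable pairs $(R_A,R_B)$ over all two-group patterns among these. In the symmetric DYC,
\begin{align*}
\Sigma_\ell=\eta_\ell\,q,\qquad\mathcal{R}_\ell=\cO(q).
\end{align*}
In the symmetric restricted GYC, for every $P>0$ and with $R_0\geq C(P)-1.2$ as in \eqref{Eq:R0},
\begin{align*}
\eta_\ell R_0\leq\Sigma_\ell\leq\eta_\ell\,C(P),\qquad\cO(R_0)\subseteq\mathcal{R}_\ell\subseteq\cO(C(P)).
\end{align*}
\end{theorem}

\begin{remark}
On a pattern of girth at least $\ell$, the cyclic and uni-directional strategies give at most $q\ell/(\ell-1)$ in the DYC. They fall short of $\Sigma_\ell$ exactly when $\ell\geq5$. In a one-way two-group pattern, each directed cycle contains at least two messages in each direction, so these strategies save at most $\min\{R_A,R_B\}/2$ levels. The optimal saving $R_AR_B/(R_A+R_B)$ is larger unless $R_A=R_B$ or $R_AR_B=0$. For $R_B\ll R_A$, it is close to $R_B$. Thus a light reverse flow can be almost free, although no user replies to a user that it hears from.
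\end{remark}

The patterns of Lemma \ref{Lem:Code} grow with $p$, and hence with $P$. In contrast, the repetition codes and the codes of Section \ref{Sec:Product} exist on a fixed pattern over all large prime fields. The latter attain \eqref{Eq:Arc} for every rational $\theta$. Since $C(KP)/C(P)\to1$ for fixed $K$, we obtain a statement which also covers adaptive users.

\begin{corollary}
Consider the symmetric GYC with adaptation allowed, and normalize the rates by $\frac12\log P$ as $P\to\infty$ with the pattern fixed. The largest sum-DoF of a one-way pattern is $3/2$, and that of a pattern of girth at least 4 is $4/3$. The closure of the set of DoF pairs of all one-way two-group patterns is $\cO(1)$.
\end{corollary}

\section{Conclusion}
\label{Sec:Conc}
The largest network coding gain of the Y-channel has been determined as a function of the girth of the traffic, exactly for the symmetric DYC and within a constant gap for the symmetric restricted GYC. The 3-cycle of \cite{CS12} is the most efficient mode for one-way traffic with any number of users, and the 4-cycle is the most efficient one without triangles. Excluding longer cycles does not lower the supremum, but it calls for non-cyclic codes.

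Two cases are not settled here. If only \emph{directed} cycles of lengths 2 and 3 are excluded, our bounds place the largest gain between $4/3$ and $3/2$. For the GYC with a fixed pattern of girth at least 5, we have shown that the sum-DoF is at most $4/3$, but not that this value can be approached.

\end{document}
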